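# When Does Greedy Iterative Geodesic Ascent Recover Posterior Uncertainty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy iterative geodesic ascent (GIGA) builds a Bayesian coreset whose error decays geometrically in the number of iterations $M$. But this guarantee concerns one fixed dataset, and leaves open how $M$ must grow with the dataset size $N$. This work answers the question for linear, logistic, and Poisson regression. With bounded covariates there are two regimes. If the Fisher information is a nonnegative combination of the Hessians of exactly fitted observations, the coreset posterior is consistent whenever $M\to\infty$, however slowly. Otherwise it is consistent if and only if $M/N\to\infty$. Linear regression always falls in the first regime, logistic regression always falls in the second, and Poisson regression can fall in either. In logistic regression, any run of $o(N)$ iterations leaves almost all the weight on its first two points, and the resulting posterior is asymptotically singular with respect to the true one. The paper concludes with a change of inner product under which $O(\log N)$ iterations suffice in all three models, and with examples.

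## 1 Introduction

Posterior sampling is expensive on large datasets because each likelihood evaluation visits all $N$ observations. A Bayesian coreset (Huggins et al., 2016) replaces the data with a small weighted subset. To be useful, the subset must reproduce both the location and the spread of a posterior that concentrates as $N$ grows.

Campbell and Broderick (2018) observed that early constructions overweight the coreset and so understate uncertainty. Their remedy, *greedy iterative geodesic ascent (GIGA)*, selects one point per iteration and rescales the coreset optimally. They proved that its error eventually decays geometrically. The constants depend on the dataset, however, and the result does not say whether GIGA recovers posterior uncertainty after $M\ll N$ iterations.

In this work, we show that the answer depends on the observations that the model fits exactly. GIGA learns posterior curvature quickly from these points, but needs order $N$ iterations to correct it using the others. This gives a sharp dichotomy (Theorem 3.1). Logistic regression has no exactly fitted points, and there GIGA collapses onto two observations with nearly equal covariates and opposite labels (Theorem 3.2). The failure occurs on typical data from a well-specified model, with exact inner products and an asymptotically exact weighting distribution. A different inner product removes it (Proposition 3.8).

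## 2 Bayesian Coresets for Regression

### 2.1 Background

The data $(z_n,y_n)$ are i.i.d. The covariate $z\in\mathbb R^D$ has fixed dimension $D\ge2$, its last coordinate is $1$, and $\mathbb E[zz^T]\succ0$. Given $z$, the response has mean $\mu(z^T\theta_0)$ and follows one of three models:

- **Linear:** Gaussian with unit variance and $\mu(\eta)=\eta$.
- **Logistic:** Bernoulli on $\{0,1\}$ with $\mu(\eta)=1/(1+e^{-\eta})$.
- **Poisson:** $\mu(\eta)=e^\eta$ or $\mu(\eta)=\log(1+e^\eta)$.

Write $\mathcal L_n(\theta)=\phi(y_n,z_n^T\theta)$ for the log-likelihoods, $\mathcal L=\sum_n\mathcal L_n$, and $\mathcal L(w)=\sum_nw_n\mathcal L_n$. Under the prior $\mathcal N(0,I)$, the last two give the posterior $\pi$ and the coreset posterior $\pi_w$. The Fisher information is $F=-\mathbb E\nabla^2\mathcal L_1(\theta_0)\succ0$.

The *exactly fitted* covariates and their cone are
$$\mathcal Z(\theta)=\{z\in\operatorname{supp}z_1:\ \mu(z^T\theta)\text{ is a possible value of }y\},\qquad K(\theta)=\operatorname{cone}\{zz^T:z\in\mathcal Z(\theta)\}.$$
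Here "cone" means the set of nonnegative combinations, with $\operatorname{cone}\emptyset=\{0\}$. Put $\mathcal Z=\mathcal Z(\theta_0)$ and $K=K(\theta_0)$. Unless stated otherwise, we assume the following.

**Assumption 2.1.** The covariates are bounded. In the Poisson model with $\mathcal Z\neq\emptyset$, the non-intercept covariates are supported on a convex body with density bounded away from zero, and the minimum and maximum of $\mu(z^T\theta_0)$ on the support are not integers.

The cone $K$ is then closed, since $\mathcal Z$ is compact and each $zz^T$ has last diagonal entry $1$.

We use the norm chosen by Campbell and Broderick (2018) for their regression experiments, $\|f\|^2=\mathbb E_{\hat\pi}|\nabla f|^2$. Here $\hat\pi$ is the Laplace approximation at the posterior mode $\hat\theta$, and $|\cdot|$ is the Euclidean or Frobenius norm. We identify each log-likelihood with its gradient in $L^2(\hat\pi;\mathbb R^D)$, and set $\ell_n=\mathcal L_n/\|\mathcal L_n\|$ and $\ell=\mathcal L/\|\mathcal L\|$.

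It is convenient to describe GIGA through its optimally scaled iterate $v_t$, starting from $v_0=0$. Let $r_t=\ell-v_t$. Let $d_{tn}$ be the unit vector along the component of $\ell_n$ orthogonal to $v_t$, or $0$ if that component vanishes. One iteration is
$$n_t\in\arg\max_n\langle r_t,d_{tn}\rangle,\qquad \Delta_t=\langle r_t,d_{tn_t}\rangle,\qquad v_{t+1}=v_t+\Delta_td_{tn_t}=a_tv_t+b_t\ell_{n_t}.\tag{1}$$
The line search lemma of Campbell and Broderick (2018, Section 3.3) shows that $a_t,b_t\ge0$. Unrolling (1) gives $v_M=\sum_n\beta_n\ell_n$, and the output weights are $w_n=\beta_n\|\mathcal L\|/\|\mathcal L_n\|$.

The squared relative error $\|\mathcal L(w)-\mathcal L\|^2/\|\mathcal L\|^2$ equals $J_M=\|r_M\|^2$. With $\rho_t=\|v_t\|$, Eq. (1) implies
$$r_t\perp v_t,\qquad J_t=1-\rho_t^2,\qquad J_t-J_{t+1}=\Delta_t^2,\qquad \Delta_t\ge\max_n\langle r_t,\ell_n\rangle.\tag{2}$$

Existing guarantees for GIGA and its Frank–Wolfe predecessor (Campbell and Broderick, 2019) are upper bounds with data-dependent constants. Dwivedi and Mackey (2021) note that the dependence of the Frank–Wolfe rate on $N$ was left unanalyzed. Campbell and Beronov (2019) observe that GIGA plateaus and attribute this to its fixed weighting distribution, while Zhang et al. (2021) conjecture that it fails to rectify early decisions.

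The closest lower bound is due to Campbell (2024), who shows that importance sampling needs $M$ proportional to $N$, even with optimal rescaling. That argument rests on sampling noise in the score, which GIGA removes. Our mechanism is closer to norm-based lower bounds for boosting (Mukherjee et al., 2013). On the positive side, optimally weighted random subsets of polylogarithmic size are known to be accurate in many models (Naik et al., 2022; Campbell, 2024). To our knowledge, the iteration complexity of GIGA on i.i.d. regression data has not been determined before.

### 2.2 The Scales of Score and Curvature

All statements below hold on one event of probability one, for large $N$ and any tie-breaking rule. Constants $c,C>0$, including those implicit in $\asymp$, depend only on the model and data distribution. Terms $o(1)$ are uniform in the data index $n$. Iteration counts may depend on $N$.

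Define
$$e_n=y_n-\mu(z_n^T\hat\theta),\qquad g_n=\nabla\mathcal L_n(\hat\theta),\qquad H_n=-\nabla^2\mathcal L_n(\hat\theta),\qquad R=\max_{n\le N}|z_n|.$$
Under $\hat\pi$, the variable $\xi=\sqrt N(\theta-\hat\theta)$ is a centered Gaussian with covariance $\Sigma_N\to F^{-1}$. Taylor expansion of the gradient gives
$$\mathcal L_n=g_n-N^{-1/2}H_n\xi+E_n,\qquad |E_n|\le CN^{-1}|z_n|\operatorname{tr}(H_n)\,e^{C|\xi|}.\tag{3}$$
Let $P$ be the orthogonal projection onto constant vector fields, and let $Q=I-P$. The next lemma shows that the target $\ell$ lies almost entirely in the range of $Q$. In contrast, $\ell_n$ lies almost entirely in the range of $P$ unless $e_n=O(N^{-1/2})$.

**Lemma 2.2.**

(a) $\|\mathcal L\|^2/N\to\operatorname{tr}F$, $\ \ell=-F\xi/\sqrt{\operatorname{tr}F}+o(1)$, and $\|P\ell\|\le CN^{-1/2}$.

(b) For $H\succeq0$, $\langle-H\xi,\ell\rangle\asymp\|H\xi\|\asymp\operatorname{tr}H$. Also $\langle Q\mathcal L_n,\ell\rangle\asymp\|Q\mathcal L_n\|\asymp N^{-1/2}\operatorname{tr}H_n$, and hence $\langle\ell_n,\ell\rangle\ge-CN^{-1/2}$.

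(c) Uniformly over $u\in\pm\operatorname{supp}(z_1/|z_1|)$, there is an $n$ with $|e_n|\le C$ and $\|\ell_n-u\|=o(1)$. Hence $\max_n\langle Pf,\ell_n\rangle\ge c\|Pf\|$ for all $f$.

(d) $c\le\operatorname{tr}H_n\le C(1+|e_n|)$, $\ \|\mathcal L_n\|\asymp|e_n|+N^{-1/2}$, and $\|E_n\|\le CN^{-1/2}\|\mathcal L_n\|$.

The coreset posterior is governed by its rescaled score and curvature,
$$G_w=N^{-1/2}\sum_nw_ng_n,\qquad H_w=N^{-1}\sum_nw_nH_n.$$

**Lemma 2.3.** For the output of GIGA, $G_w$ and $H_w$ are bounded uniformly in $M$, and
$$J_M=\frac{|G_w|^2+|(H_w-F)F^{-1/2}|^2}{\operatorname{tr}F}+o(1).\tag{4}$$
For any $w\ge0$ with $(G_w,H_w)$ bounded, $\mathrm{TV}(\pi_w,\pi)\to0$ if and only if $(G_w,H_w)\to(0,F)$. If every limit point of $H_w$ is singular, then $\mathrm{TV}(\pi_w,\pi)\to1$.

Eq. (3) and both lemmas are proved in Appendix A. Apart from Lemma 2.2(d), they also hold for logistic regression with unbounded covariates satisfying $\mathbb E|z|^3<\infty$.

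## 3 The Iteration Complexity of GIGA

We call GIGA *consistent* if $\mathrm{TV}(\pi_w,\pi)\to0$ as $N\to\infty$. By Lemma 2.3, this is equivalent to $J_M\to0$. Section 3.1 bounds how fast GIGA can add weight. Section 3.2 treats models without exact fits, and Section 3.3 shows that any slow iteration is followed by a long plateau. Section 3.4 combines these results to prove the main theorem.

**Theorem 3.1.**

(i) If $F\in K$, then $J_M\le C/M+o(1)$ uniformly in $M$. GIGA is consistent whenever $M\to\infty$.

(ii) If $F\notin K$, then for every $s>0$,
$$ce^{-Cs}\le\liminf_{N\to\infty}J_{\lceil sN\rceil}\le\limsup_{N\to\infty}J_{\lceil sN\rceil}\le e^{-cs}.$$
GIGA is consistent if and only if $M/N\to\infty$.

Without exact fits, we can also describe the coreset on which GIGA stalls.

**Theorem 3.2.** Suppose $\mathcal Z=\emptyset$. In the logistic model, also allow unbounded covariates with $\mathbb E|z|^3<\infty$. If $2\le M=o(N/R^2)$, then every limit point of $H_w$ has rank at most one, and
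$$\liminf_{N\to\infty} J_M\ge1-\frac{\lambda_{\max}(F)}{\operatorname{tr}F},\qquad \mathrm{TV}(\pi_w,\pi)\to1.$$
In logistic regression with bounded covariates, the first two selected points $i,j$ satisfy
$$y_i\ne y_j,\qquad |z_i-z_j|\to0,\qquad \frac{w_i+w_j}{\sum_nw_n}\to1.$$

In linear regression $\mathcal Z$ is the whole support, so $F=\mathbb E[zz^T]\in K$. In logistic regression $K=\{0\}$. This gives the following consequence.

**Corollary 3.3.** GIGA is consistent in linear regression whenever $M\to\infty$, and in logistic regression if and only if $M/N\to\infty$.

### 3.1 Growth of the Weights

In matching pursuit, Cauchy–Schwarz bounds the total coefficient added in $m$ steps by $\sqrt m$ (see DeVore and Temlyakov, 1996; Freund et al., 2017). GIGA also rescales its old coefficients, and one step toward a nearly antipodal vector can add a very large coefficient. Both effects are controlled once $\rho_t$ is bounded away from zero.

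**Lemma 3.4.** Suppose $\rho_t\ge\rho>0$ and $\langle\ell_n,\ell\rangle\ge-h$ for all $n$, where $0<h\le\rho/2$. For $m\le h^{-2}$, unrolling (1) gives $v_{t+m}=Av_t+\sum_n\beta_n\ell_n$ with nonnegative coefficients satisfying
$$A\le C_\rho,\qquad \sum_n\beta_n\le C_\rho\big(1+\sqrt{mJ_t}\big).$$

*Proof.* For $k\ge t$, let $\Phi_k$ be the value of $A\rho_t+\sum_n\beta_n$ in the expansion of $v_k$. Then $\Phi_t\le1$, $\Phi_k\ge\rho_k$, and $\Phi_{k+1}=a_k\Phi_k+b_k$. Steps with $\Delta_k=0$ change nothing. For the others, with $\zeta=\langle\ell_{n_k},v_k\rangle/\rho_k$,
$$b_k=\frac{\Delta_k}{\sqrt{1-\zeta^2}},\qquad a_k=1-\frac{b_k\zeta}{\rho_k}.$$

If $\zeta\ge0$, then $a_k\le1$ and $\Phi_{k+1}\le\Phi_k+b_k(1-\zeta)\le\Phi_k+\Delta_k$.

If $\zeta<0$, note that
$$\sqrt{2(1+\zeta)}=\|\ell_{n_k}+v_k/\rho_k\|\ge\langle\ell_{n_k}+v_k/\rho_k,\ell\rangle\ge\rho/2.$$
Thus $1-\zeta^2\ge\rho^2/8$ and $b_k\le3\Delta_k/\rho$. Also $-\zeta\rho_k=\langle\ell_{n_k},r_k-\ell\rangle\le\Delta_k+h$.

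In both cases, therefore,
$$a_k\le\bar a_k:=1+\frac{3\Delta_k(\Delta_k+h)}{\rho^3},\qquad \Phi_{k+1}\le\bar a_k\Phi_k+\frac{3\Delta_k}{\rho}.$$
Over the $m$ steps, (2) gives $\sum\Delta_k^2\le J_t$ and $\sum\Delta_k\le\sqrt{mJ_t}\le1/h$. Hence $\prod\bar a_k\le e^{6/\rho^3}$, and both bounds follow. ∎

### 3.2 Collapse onto Two Points

*Proof of Theorem 3.2.* In the logistic model, $\mu(1-\mu)\le\min\{\mu,1-\mu\}$ gives $\operatorname{tr}H_n\le R|g_n|$. In the Poisson model with $\mathcal Z=\emptyset$, compactness gives $|e_n|\ge c$, so $\operatorname{tr}H_n\le C|g_n|$. By (3) and Lemma 2.2(a),
$$\ell_n=\operatorname{sign}(e_n)\frac{z_n}{|z_n|}+O\Big(\frac R{\sqrt N}\Big),\qquad h:=\max\Big\{\|P\ell\|,\max_n\|Q\ell_n\|\Big\}\le\frac{CR}{\sqrt N}\to0.\tag{5}$$
In particular, $|\langle\ell_n,\ell\rangle|\le2h$.

*Step 1: the first two vectors nearly cancel.* Let $i=n_0$ and $j=n_1$. By (5) and Lemma 2.2(c), there is a $k$ with $|e_k|\le C$ and $\delta:=\|\ell_i+\ell_k\|\to0$. We claim that
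$$h\ge cN^{-1/2},\qquad \langle Q\ell_i,\ell\rangle+\langle Q\ell_k,\ell\rangle\ge ch.\tag{6}$$
Both inner products are nonnegative by Lemma 2.2(b). With bounded covariates, parts (b) and (d) of that lemma give $h\ge\langle Q\ell_k,\ell\rangle\ge cN^{-1/2}$. Together with (5), this proves (6).

With unbounded logistic covariates, $\sqrt N\|Q\ell_n\|\asymp\operatorname{tr}H_n/|g_n|$. This ratio is $|z_n|$ times the fitted probability of the observed label. The data contain arbitrarily large covariates whose label has true probability at least $1/2$, so $\sqrt Nh\to\infty$ and $\|P\ell\|=o(h)$. Since $i$ maximizes $\langle\ell_n,\ell\rangle$, we obtain $\langle Q\ell_i,\ell\rangle\ge ch-2\|P\ell\|$. This again proves (6).

By (6), $\langle\ell_i+\ell_k,\ell\rangle\ge(c-\delta)h$. The vector $\ell_i+\ell_k$ is a multiple of $v_1$ plus a nonnegative multiple of $d_{1k}$. Since $\langle\ell,d_{1k}\rangle\le\Delta_1$, Cauchy–Schwarz gives
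$$\langle\ell_i+\ell_k,\ell\rangle\le\delta\sqrt{\rho_1^2+\Delta_1^2}=\delta\rho_2.$$
Therefore
$$h/\rho_2\to0.\tag{7}$$

Write $v_2=a\ell_i+b\ell_j$ with $a,b\ge0$. Then $\rho_2^2=\langle v_2,\ell\rangle\le2h(a+b)$. The shortest vector on the segment between two unit vectors is its midpoint, so
$$\tfrac12\|\ell_i+\ell_j\|\le\frac{\rho_2}{a+b}\le\frac{2h}{\rho_2}\to0.\tag{8}$$

*Step 2: the alignment grows geometrically.* By Lemma 2.2, fix $\kappa\in(0,1]$ such that $\langle Q\ell_n,\ell\rangle\ge\kappa\|Q\ell_n\|$ and $\max_n\langle Pf,\ell_n\rangle\ge\kappa\|Pf\|$. Since $v_t$ is a nonnegative combination of the $\ell_n$,
$$\kappa\|Qv_t\|\le\langle Qv_t,\ell\rangle\le\rho_t(\rho_t+h).$$
Suppose $t\ge2$ and $\rho_t\le\kappa/4$. Using (7),
$$\|Pr_t\|\ge\rho_t-\|Qv_t\|-h\ge\big(\tfrac34-o(1)\big)\rho_t,\qquad \Delta_t\ge\kappa\|Pr_t\|-h\ge\kappa\rho_t/2.$$
Thus $\rho_{t+1}^2\ge(1+\kappa^2/4)\rho_t^2$. Let $T$ be the first $t\ge2$ with $\rho_t>\kappa/4$. By (6) and (7),
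$$T\le C\log N,\qquad \sum_{t=2}^{T-1}\frac h{\rho_t}\le\frac{Ch}{\rho_2}\to0.\tag{9}$$

*Step 3: later points receive negligible weight.* Put $\tilde v_t=v_t/\rho_t^2$, so that $\langle\tilde v_t,\ell\rangle=1$ and $\|\tilde v_t\|=1/\rho_t$. Write (1) as $\tilde v_{t+1}=\tilde a_t\tilde v_t+\tilde b_t\ell_{n_t}$. Pairing with $\ell$ gives $\tilde a_t\le1+2h\tilde b_t$, and the triangle inequality gives
$$\tilde b_t\le\frac1{\rho_{t+1}}+\frac{\tilde a_t}{\rho_t}\le\frac{2+2h\tilde b_t}{\rho_t}.$$
Hence $\tilde b_t\le4/\rho_t$ for $t\ge2$. By (9), $h\sum_{t=2}^{T-1}\tilde b_t\to0$, and every product of the corresponding $\tilde a_t$ is at most $1+o(1)$. For $M\le T$ this shows that
$$v_M=Av_2+\sum_n\beta_n\ell_n,\qquad h\sum_n\beta_n=o(\rho_M^2).\tag{10}$$
For $M>T$, apply Lemma 3.4 at time $T$, with $\rho=\kappa/4$ and $2h$ in place of $h$. The earlier coefficients grow by a bounded factor, and the new ones total $O(\sqrt M)=o(1/h)$. So (10) still holds.

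*Step 4: conclusion.* By Lemma 2.2(a,b), a term $\beta_n\ell_n$ contributes to $H_w$ a positive semidefinite matrix with trace at most $C\beta_n\|Q\ell_n\|\le Ch\beta_n$. By (10), $H_w$ is therefore within $o(1)$ of a nonnegative combination of $z_iz_i^T$ and $z_jz_j^T$. This combination is bounded, and $z_i,z_j$ are asymptotically parallel by (5) and (8). Every limit point thus has rank at most one. Lemma 2.3 gives the total variation limit. The bound on $J_M$ follows from (4) and the Eckart–Young theorem applied to $F^{1/2}$.

With bounded logistic covariates, the last coordinate in (8) forces $e_ie_j<0$, and then $|z_i-z_j|\to0$. The coefficients of $v_M$ total at least $\rho_M^2/(2h)$, and $\|\mathcal L_n\|\asymp1$. The claim about the weights follows from (10). ∎

### 3.3 Plateaus

Write $\mathcal Z_N=\mathcal Z(\hat\theta)$ and $K_N=K(\hat\theta)$. The next lemma, proved in Appendix A, shows that curvature in $K_N$ is directly available to GIGA, while any other curvature comes with a comparable residual.

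**Lemma 3.5.**

(a) $\mathcal Z_N\to\mathcal Z$ in Hausdorff distance. If $\mathcal Z$ is empty, then so is $\mathcal Z_N$.

(b) $\operatorname{dist}(H_n,K_N)\le C|e_n|$ for every $n$.

(c) Uniformly over $z\in\mathcal Z\cup\mathcal Z_N$, the vector $-zz^T\xi/\|zz^T\xi\|$ is within $o(1)$ of some $\ell_n$.

We use this to turn the residual at one slow iteration into an obstruction for the next order $N$ iterations.

**Lemma 3.6.** For each $\rho>0$ there is an $\alpha>0$ with the following property. If $t=t(N)$ satisfies $\rho_t\ge\rho$ and $\Delta_t\to0$, then $J_{t+m}\ge J_t/4-o(1)$ uniformly over $m\le2\alpha N$.

*Proof.* By (2), $\langle r_t,\ell_n\rangle\le o(1)$ for all $n$. Lemma 2.2(c) then gives $\|Pr_t\|\to0$, because the directions $u$ span $\mathbb R^D$ and occur with both signs. Lemma 3.5(c) gives $\langle r_t,-zz^T\xi\rangle\le o(1)$ uniformly on $\mathcal Z_N$. Since $\langle\ell,-zz^T\xi\rangle\ge c$, we can choose $\delta\to0$ so that $\psi=Q(r_t-\delta\ell)$ satisfies
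$$\|\psi-r_t\|\to0,\qquad \langle\psi,-H\xi\rangle\le0\quad\text{for all }H\in K_N.$$
The vector $\psi$ is orthogonal to every $g_n$. By (3), Lemma 3.5(b), and Lemma 2.2(d),
$$\langle\psi,\mathcal L_n\rangle\le C\|\psi\|\big(N^{-1/2}|e_n|+\|E_n\|\big)\le CN^{-1/2}\|\psi\|\,\|\mathcal L_n\|.$$

For small $\alpha$, Lemma 3.4 applies with $h=CN^{-1/2}$. Using $\langle r_t,\ell\rangle=J_t$ and $r_t\perp v_t$,
$$\langle\psi,r_{t+m}\rangle=\langle\psi,\ell\rangle-A\langle\psi,v_t\rangle-\sum_n\beta_n\langle\psi,\ell_n\rangle\ge J_t-CC_\rho\sqrt\alpha\,J_t-o(1).$$
The left side is at most $\sqrt{J_tJ_{t+m}}+o(1)$. Choose $\alpha$ so that $CC_\rho\sqrt\alpha\le1/2$. Every limit point $(J,J')$ of $(J_t,J_{t+m})$ then satisfies $\sqrt{JJ'}\ge J/2$, and hence $J'\ge J/4$. ∎

### 3.4 Convergence Rates

Let $S=\operatorname{span}\{zz^T:z\in\operatorname{supp}z_1\}$. The upper bound in the slow regime needs one further lemma, also proved in Appendix A.

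**Lemma 3.7.** For all $a\in\mathbb R^D$ and $B\in S$,
$$\frac1N\sum_n\big|a^Tg_n+\operatorname{tr}(BH_n)\big|\ge c(|a|+|B|).$$

*Proof of Theorem 3.1. Part (i).* Write $F$ as a finite nonnegative combination of matrices $zz^T$ with $z\in\mathcal Z$. By Lemmas 2.2(a,b) and 3.5(c), there is an $f=\sum_n\beta_n\ell_n$ with $\beta\ge0$, $\sum_n\beta_n\le C_0$, and $\delta:=\|f-\ell\|\to0$.

We now use the standard greedy recursion (Barron et al., 2008). By (2), $C_0\Delta_t\ge\langle r_t,f\rangle\ge J_t-\delta$. While $J_t\ge2\delta$, this gives $J_{t+1}\le J_t-J_t^2/(4C_0^2)$, so $1/J_t$ increases by at least $1/(4C_0^2)$ per step. Hence $J_M\le\max\{2\delta,4C_0^2/M\}$.

*Lower bound in (ii).* Since $\sum_t\Delta_t^2\le1$, there is a $t_0\in[\sqrt N,2\sqrt N]$ with $\Delta_{t_0}\to0$. We first show that $\rho_{t_0}\ge c$ and $J_{t_0}\ge c$. If $\mathcal Z=\emptyset$, this follows from (9) and Theorem 3.2.

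Otherwise, Lemmas 3.5(c) and 2.2(b) give $\rho_1\ge c$. By Lemma 3.4 at $t=1$, the coefficients of $v_{t_0}$ total at most $CN^{1/4}$. Since $w_n|e_n|\le C\sqrt N\beta_n$, Lemma 3.5(b) yields
$$\operatorname{dist}(H_w,K_N)\le\frac CN\sum_nw_n|e_n|\le CN^{-1/4}.$$
By Lemma 3.5(a), every limit point of $H_w$ lies in $K$. As $K$ is closed and $F\notin K$, Eq. (4) gives $J_{t_0}\ge c$.

Now take $\alpha$ from Lemma 3.6 and put $m=\lfloor\alpha N\rfloor$. Given $t_k$, choose $t_{k+1}\in[t_k+m,t_k+2m]$ with $\Delta_{t_{k+1}}^2\le1/m$. For each fixed $k$, Lemma 3.6 gives $J_{t_k}\ge4^{-k}c-o(1)$. Taking $k=\lfloor s/\alpha\rfloor+1$ makes $t_k\ge\lceil sN\rceil$, and the lower bound follows by monotonicity of $J_t$.

*Upper bound in (ii).* Since $\sum_n\langle r_t,\mathcal L_n\rangle=\|\mathcal L\|J_t\ge0$, the positive terms carry at least half of the absolute sum. Thus, for any inner product,
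$$\Delta_t\ge\frac{\sum_n|\langle r_t,\mathcal L_n\rangle|}{2\sum_n\|\mathcal L_n\|}.\tag{11}$$
By (3) and Lemma 2.3, we can write $r_t=a-B\xi+q$ with $a\in\mathbb R^D$, $B\in S$, $Pq=0$, and $\|q\|\le CN^{-1/2}$. Let $B'$ be the Frobenius projection of $B\Sigma_N$ onto $S$. Then $\operatorname{tr}(B'B)=\operatorname{tr}(B\Sigma_NB)\ge c|B|^2$, so $|B'|\ge c|B|$. Moreover,
$$\langle r_t,\mathcal L_n\rangle=a^Tg_n+N^{-1/2}\operatorname{tr}(B'H_n)+O\big((1+|e_n|)/N\big).$$
The strong law gives $\sum_n|e_n|\le CN$, so $\sum_n\|\mathcal L_n\|\le CN$. Lemma 3.7 and (11) now imply $\Delta_t\ge c\sqrt{J_t/N}-C/N$. Consequently
$$J_M\le\max\{e^{-cM/N},\,C/N\}.$$
The consistency statements follow from Lemma 2.3 and the monotonicity of $J_M$. ∎

### 3.5 Removing the Plateau

The plateau comes from the factor $N^{-1/2}$ in (3), which makes curvature almost invisible to the greedy step. Giving score and curvature equal weight removes it.

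**Proposition 3.8.** Run GIGA on the vectors $V_n=(g_n,H_n)\in\mathbb R^D\times S$ with the Euclidean inner product. In all three models, $M=\lceil C\log N\rceil$ iterations give $\mathrm{TV}(\pi_w,\pi)\to0$.

*Proof.* Since $\sum_n|V_n|\le CN$, Lemma 3.7 and (11) give $\Delta_t\ge c\sqrt{J_t}$. Hence $|\sum_n(w_n-1)V_n|\le CNe^{-cM}=O(1)$. As $\sum_ng_n=\hat\theta$, we have $(G_w,H_w)\to(0,F)$. Lemma 2.3 completes the proof. ∎

Matching second-order expansions is a known device (Naik et al., 2022), and Carathéodory reduction can match $\sum_nV_n$ exactly (Maalouf et al., 2019). What Proposition 3.8 adds is that the same greedy rule, on the same data, moves from order $N$ iterations to $O(\log N)$ when only the inner product changes.

## 4 Examples

### 4.1 Logistic Regression

The synthetic logistic model of Campbell and Broderick (2018) has Gaussian covariates, so $R^2=O(\log N)$. Theorem 3.2 gives $\mathrm{TV}(\pi_w,\pi)\to1$ whenever $2\le M=o(N/\log N)$.

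This is compatible with large measured gains over uniform subsampling. The expected squared relative error of that baseline is
$$\frac1M\Big(\frac{N\sum_n\|\mathcal L_n\|^2}{\|\mathcal L\|^2}-1\Big)\asymp\frac NM,$$
whereas the empty coreset has error $1$. A gain of order $N/M$ therefore does not imply an accurate posterior.

### 4.2 Poisson Regression

Take $\mu(\eta)=e^\eta$ and one uniform covariate, with true means ranging over $[L,U]$. Let $\Lambda$ be uniform on $[L,U]$. An affine change of covariate shows that $F\in K$ exactly when
$$\big(\mathbb E\log\Lambda,\ \mathbb E\log^2\Lambda\big)\in\operatorname{conv}\{(\log j,\log^2j):j\in\mathbb Z\cap[L,U]\}.$$

For $[L,U]=[0.9,3.1]$, the point is approximately $(0.637,0.524)$. It lies inside the triangle for $j=1,2,3$, so any $M\to\infty$ suffices.

For $[L,U]=[0.9,2.9]$, the point is approximately $(0.591,0.456)$. It lies off the segment for $j=1,2$, so $M/N\to\infty$ is necessary.

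## 5 Conclusion

This paper determined when GIGA recovers the posterior in three standard regression models. Its time scale is constant if exactly fitted observations can reproduce the Fisher information, and linear in $N$ otherwise. Since each iteration scans the data, the second case entails at least quadratic construction time.

The results are asymptotic in fixed dimension. The lower bounds count iterations, which may exceed the number of distinct coreset points. They concern exact inner products, and we have not analyzed the random projections used to approximate them in practice.

## A Technical Results and Proofs

*Proof of Eq. (3) and Lemma 2.2.* Let primes denote derivatives in $\eta$. In every model, $\phi''<0$ and $|\phi'''|\le C|\phi''|$, the self-concordance property used by Bach (2010). Only $\mu=\log(1+e^\eta)$ needs checking. In that case
$$-\phi''=\mu''\big(1+y(e^\eta-\mu)/\mu^2\big),$$
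and $\mu$, $\mu''$, and $e^\eta-\mu$ are positive with bounded logarithmic derivatives.

Concavity and the strong law give $\hat\theta\to\theta_0$. The strong law also gives
$$F_N:=\frac1N\sum_nH_n\to F,\qquad \sum_n|z_n|\operatorname{tr}H_n\le CN,\qquad R=o(N^{1/3}).$$
For unbounded logistic covariates, these use $|\phi''|,|\phi'''|\le1$ and the third moment. Thus $\Sigma_N=(F_N+I/N)^{-1}\to F^{-1}$.

Self-concordance implies
$$|\phi'(y,\eta+u)-\phi'(y,\eta)-\phi''(y,\eta)u|\le C|\phi''(y,\eta)|\,u^2e^{C|u|}.$$
Taking $u=z_n^T\xi/\sqrt N$ proves (3).

(a) Sum (3) and use $\sum_ng_n=\hat\theta$ to obtain $\mathcal L=-\sqrt NF_N\xi+O(1)$ in norm. The claims follow because $\xi$ is centered and $\|F_N\xi\|^2\to\operatorname{tr}F$.

(b) For $H\succeq0$, we have $\langle H\xi,F\xi\rangle=\operatorname{tr}(H\Sigma_NF)=(1+o(1))\operatorname{tr}H$ and $\|H\xi\|\asymp\operatorname{tr}H$. By (3), $\sqrt NQ\mathcal L_n=-H_n\xi+o(\operatorname{tr}H_n)$. Combine these facts with (a).

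(c) The score $g_n$ is a positive multiple of $e_nz_n$. For a fixed index $n$ with nonzero true residual, (3) therefore shows that $\ell_n$ approaches $\pm z_n/|z_n|$, with the sign of that residual. Given any $z$, bounded residuals of either sign have positive probability. So every neighborhood of every $u\in\pm\operatorname{supp}(z_1/|z_1|)$ contains such a limit. Finite nets of this compact set give uniformity. The last claim holds because the set is symmetric and spans $\mathbb R^D$.

(d) With bounded covariates, the formulas for $\phi$ give $|g_n|\asymp|e_n|$ and $c\le\operatorname{tr}H_n\le C(1+|e_n|)$. The first two terms of (3) are orthogonal, and $\|E_n\|\le C(1+|e_n|)/N$. ∎

*Proof of Lemma 2.3.* The output of GIGA satisfies $\|\mathcal L(w)\|\le\|\mathcal L\|\le C\sqrt N$. By Lemma 2.2(b), $\operatorname{tr}H_w\asymp N^{-1/2}\langle Q\mathcal L(w),\ell\rangle\le C$. For any $w\ge0$ with $H_w$ bounded, summing (3) gives
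$$N^{-1/2}\mathcal L(w)=G_w-H_w\xi+O\big(RN^{-1/2}e^{C|\xi|}\big).\tag{12}$$
For GIGA, this shows that $G_w$ is bounded. Together with Lemma 2.2(a), it proves (4).

Now pass to a subsequence along which $(G_w,H_w)\to(G,H)$. Let $f_N$ be the log density of $\xi$ under $\pi_w$, shifted so that $f_N(0)=0$. The prior contributes $-N^{-1/2}\theta$ to $\nabla f_N$. By (12), $f_N$ converges locally uniformly to $G^T\xi-\frac12\xi^TH\xi$.

If $H\succ0$, then eventually $f_N\le-1$ on some fixed sphere of radius $L$. By concavity, $f_N(\xi)\le-|\xi|/L$ outside it. Dominated convergence gives convergence to $\mathcal N(H^{-1}G,H^{-1})$ in total variation. In particular, the law of $\xi$ under $\pi$ converges to $\mathcal N(0,F^{-1})$.

If $H$ is singular, the limit of $e^{f_N}$ is not integrable. Fatou's lemma gives $\int e^{f_N}\to\infty$, so every bounded set of $\xi$ has vanishing mass under $\pi_w$. Hence $\mathrm{TV}(\pi_w,\pi)\to1$ along the subsequence. Since the convergent subsequence was arbitrary, both claims follow. ∎

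*Proof of Lemma 3.5.* If $\mathcal Z=\emptyset$, compactness gives $\mathcal Z_N=\emptyset$ and $|e_n|\ge c$. Part (b) follows from Lemma 2.2(d), and (c) is vacuous. In the linear model, (a) and (b) are immediate.

Consider the Poisson model with $\mathcal Z\ne\emptyset$, and let $\mathcal J$ be the finite set of integers in the range of the true mean. For $\theta$ near $\theta_0$, each $j\in\mathcal J$ lies at least $c$ inside the range of $\mu(z^T\theta)$. Every other integer lies at least $c$ outside it. From any $z$ in the convex support, moving toward a maximizer or minimizer of $z^T\theta$ reaches the level set $\mu(z^T\theta)=j$ within distance $C|j-\mu(z^T\theta)|$. Using this with $\theta=\hat\theta$ and with $\theta=\theta_0$ proves (a).

If $|e_n|<c$, then $y_n\in\mathcal J$ and $\operatorname{dist}(z_n,\mathcal Z_N)\le C|e_n|$. As $H_n$ is then a bounded positive multiple of $z_nz_n^T$, (b) follows. If $|e_n|\ge c$, use $|H_n|\le C(1+|e_n|)$ instead.

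For (c), fix $z^*\in\mathcal Z$ and $\delta>0$. There are a bounded neighborhood $\Theta'$ of $\theta_0$ and a $c'>0$ such that, for all $\theta\in\Theta'$ and all small $u$,
$$\Pr\big(|z-z^*|<\delta,\ |y-\mu(z^T\theta)|\le u\big)\ge c'u.\tag{13}$$
In the linear model, this holds because the Gaussian density is locally bounded below.

In the Poisson model, put $j=\mu(z^{*T}\theta_0)$. This value lies strictly between the extreme means, so its level hyperplane meets the interior of the support arbitrarily close to $z^*$. Choose a ball centered on this hyperplane, inside the support and within $\delta$ of $z^*$. For $\theta$ near $\theta_0$, the slab $|\mu(z^T\theta)-j|\le u$ cuts a volume of order $u$ from the ball. Both the covariate density and $\Pr(y=j\mid z)$ are bounded below there, proving (13).

Take $u=N^{-3/4}$ and a $u$-net of $\Theta'$. The probability that some net point has no observation in the event (13) is $O(N^De^{-c'N^{1/4}})$, which is summable. By Borel–Cantelli, there is eventually an $n$ with $|z_n-z^*|<\delta$ and $|e_n|\le CN^{-3/4}$. For this index, (3) gives
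$$\sqrt N\mathcal L_n=-H_n\xi+O(N^{-1/4}).$$
Apply this to finite $\delta$-nets of $\mathcal Z$ with $\delta=1,\frac12,\frac13,\dots$, and use (a) to include $\mathcal Z_N$. ∎

*Proof of Lemma 3.7.* Replacing $\hat\theta$ by $\theta_0$ changes the left side by $o(|a|+|B|)$. By the strong law and equicontinuity, it converges uniformly on the unit sphere of $\mathbb R^D\times S$ to the seminorm
$$\mathbb E\big|\phi'(y,z^T\theta_0)\,a^Tz-\phi''(y,z^T\theta_0)\,z^TBz\big|.$$
Suppose this vanishes. Since $\mathbb E[\phi'\mid z]=0$ and $\phi''<0$, conditioning on $z$ gives $z^TBz=0$ almost surely. Thus $B\perp S$, so $B=0$. Since $\phi'$ is nonzero with positive probability given any $z$, we then have $a^Tz=0$ almost surely, so $a=0$. The limit is therefore a norm, and is bounded below on the unit sphere. ∎
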